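# Signed curvature steps for nonlinear least-squares problems: the worst case under variable one-sided bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Khoury and Chavent located the first stationary point of the residual on a search path by means of a constant bound on the absolute projected curvature. We give this curvature a sign and allow arbitrary upper bounds on the speed and on the rate of turning. Both bounds may vary along the path, and the second may change sign. We prove that one explicit plane curve is the worst path, as long as its length is less than the initial residual. This length cannot be increased by any constant factor. For nonnegative turning bounds it is no restriction, and a bound on the accumulated turning suffices. For unit speed and a constant negative bound, we find the exact worst case without the restriction. The resulting steps can exceed the linearized step and need no computation of arc length. A backtracking algorithm based on them drives the gradient to zero, with no lower bound on the radii of curvature, if the first two derivatives of the residual are bounded on the initial level set and the descent angles stay away from $\pi/2$.

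**Key Words:** Nonlinear least-squares, Line search, Signed projected curvature, Comparison theorem, Gauss-Newton, Convergence.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $F$, $J$ | residual and its Jacobian |
| $f$, $H$ | objective function and its Hessian |
| $y$, $\alpha$ | descent direction and step-size |
| $p$, $\sigma$, $v$ | path, speed, unit tangent |
| $r$ | norm of the residual on $p$ |
| $\xi$, $\eta$ | linearized displacement and residual ($\nu_L$, $r_L$ in [1]) |
| $\kappa$, $m=\sigma\kappa$ | signed projected curvature, turning rate |
| $S$, $K$ | upper bounds for $\sigma$ and $m$ |
| $\bar t$, $\bar r$ | first stationary point and its residual |
| subscript $M$ | quantity attached to the worst path |

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^q$ with $q\ge2$, we seek a minimizer of
$$f(x)=\tfrac12\|F(x)\|^2. \tag{1}$$
A descent algorithm chooses a direction $y$ with $\langle\nabla f(x),y\rangle<0$ and a curve $g$ with $g(0)=x$, $g'(0)=y$. It then looks for a step satisfying the Armijo condition
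$$f(g(\alpha))\le f(x)+\omega\alpha\langle\nabla f(x),y\rangle. \tag{2}$$

Chavent [2] proposed to read the step from the curvature of the path $F\circ g$. Al Khoury and Chavent [1] showed that only the projection of the curvature on the plane spanned by the residual and the velocity matters. Their main result [1, Theorem 2.1] assumes that the radius of projected curvature is at least $R$ up to the first stationary point. The arc length $\bar\nu$ and the residual $\bar r$ of that point then satisfy
$$\bar\nu\ge R\arctan\frac{\xi_0}{R+\eta_0},\qquad \bar r\le\big((R+\eta_0)^2+\xi_0^2\big)^{1/2}-R, \tag{3}$$
where $\xi_0,\eta_0$ are the initial linearized displacement and residual.

This estimate loses information in three ways. A short sharp bend is treated as if it lasted along the whole path. A bend towards the target is treated as a bend away from it, so the step never exceeds $\xi_0$. Finally, the step is an arc length, and the guarantee is lost when that length is approximated.

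Theorem 2.2 removes these three losses. It treats any parameterization and any locally integrable bounds $\sigma\le S$, $m\le K$, up to a length equal to the initial residual. It compares the slopes of the residual at every point and identifies the case of equality. Theorem 2.4 shows that (3) itself needs only an upper bound on the running mean of the signed curvature. Theorem 2.5 describes what happens beyond the length limit. Sections 2.2 and 3 apply these results to step-sizes and to convergence.

The closest geometric results are of two kinds. Schur's theorem [3], the extended arm lemma [4] and the quantitative theorem of Ghomi and Stavroulakis [5] compare chords. They use a convex reference curve and bound the absolute curvature. The radial angle comparison of Borisenko and Drach [6, 7] uses a constant one-sided bound and compares angles at equal distances from a point. Our reference curve need not be convex, and we compare angles at equal values of the parameter. Linear interpolation of curvatures, which we use in Lemma 2.3, is also the device behind the moment arm identity for chords [5, Theorem 3.1]. The projection and chord estimates in Theorems 2.4 and 2.5 follow classical arguments for Schur's theorem.

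On the algorithmic side, Ruhe [8] analysed Gauss-Newton with exact line search, and Lindström and Wedin [9] built a line search on a model of the residual curve. Geodesic corrections [2, 10] change the curve $g$, and Section 2.2 allows such curves.

## 2 Signed curvature steps

### 2.1 Moving on a path whose signed projected curvature is bounded above

A *path* is a locally absolutely continuous map $p:[0,\infty)\to\mathbb R^q$ with $p'=\sigma v$, where $\sigma>0$ a.e. and $v$ is a locally absolutely continuous unit vector. A path given on a bounded interval is continued by a straight line. We fix $p(0)=p_0$ and $v(0)=v_0$, with $\langle p_0,v_0\rangle<0$, and put
$$r=\|p\|,\qquad \xi=-\langle p,v\rangle,\qquad \eta=\|p+\xi v\|.$$
Since $rr'=-\sigma\xi$, the first stationary point $\bar t$ is the first zero of $\xi$. If there is none, $\bar t=\infty$ and $\bar r=\lim r$.

Where $\eta>0$, set $N=(p+\xi v)/\eta$ and $m=\langle v',N\rangle$. Where $\eta=0$, set $m=0$. We call $\kappa=m/\sigma$ the *signed projected curvature*. Where $\eta>0$, $1/|\kappa|$ is the radius of projected curvature of [1], and $\kappa>0$ means that the path bends away from the origin.

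**Lemma 2.1.** *The function $z=\xi+i\eta$ satisfies $|z|=r$ and $z'=-\sigma+imz$ a.e.*

*Proof.* Clearly $\xi^2+\eta^2=r^2$. As $v'\perp v$, we have $\xi'=-\sigma-\langle p+\xi v,v'\rangle=-\sigma-m\eta$. Next, $(p+\xi v)'=(\sigma+\xi')v+\xi v'$, so $\eta'=m\xi$ where $\eta>0$. On $\{\eta=0\}$, both $\eta'$ and $m$ vanish a.e. ∎

This is the classical unrolling of the cone over $p$; compare [7, Proposition 3.1].

Write $z(0)=z_0=r_0e^{i\varphi_0}$, with $0\le\varphi_0<\pi/2$. For locally integrable $S>0$ and $K$, the solution of $z'=-S+iKz$ starting at $z_0$ is
$$z=e^{ih}Z,\qquad h(t)=\varphi_0+\int_0^tK,\qquad Z(t)=r_0-\int_0^tSe^{-ih}. \tag{4}$$
Put $\ell(t)=\int_0^tS$. We have $\operatorname{Re}Z>0$ at least while $\ell<r_0$. As long as $\operatorname{Re}Z>0$, define
$$\gamma=\operatorname{Arg}Z\in(-\pi/2,\pi/2),\qquad \varphi=h+\gamma .$$
Then $\varphi$ is a continuous argument of $z$, and $\gamma'=S\operatorname{Im}z/|z|^2$.

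From now on, $h,Z,\gamma,\varphi$ without index refer to the path, that is, to the pair $(\sigma,m)$. Its $z$ stays in the closed first quadrant up to $\bar t$. So on any interval $[0,t]$ with $t\le\bar t$ on which $\operatorname{Re}Z>0$,
$$0\le\varphi\le\tfrac\pi2,\qquad \gamma\text{ is nondecreasing},\qquad 0\le\gamma<\tfrac\pi2,\qquad r'=-\sigma\cos\varphi. \tag{5}$$

The subscript $M$ refers to a given pair of bounds $(S,K)$, and $r_M=|z_M|$. Let $t_*\in(0,\infty]$ be the first zero of
$$\operatorname{Re}z_M(t)=r_0\cos h_M(t)-\int_0^tS(s)\cos\big(h_M(t)-h_M(s)\big)\,ds. \tag{6}$$
Let $t_0$ be defined by $\ell(t_0)=r_0$; we assume that it exists. Put $t_M=\min(t_*,t_0)$.

**Theorem 2.2.** *Let $S>0$ and $K$ be locally integrable, with no condition on the sign of $K$. Suppose that*
$$\sigma\le S\quad\text{and}\quad m\le K\qquad\text{a.e. on }[0,\min(\bar t,t_M)]. \tag{7}$$

*(a) We have $\bar t\ge t_M$, and on $[0,t_M)$*
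$$\varphi_M(t)-\varphi(t)\ge\frac12\int_0^t(K-m),\qquad r'\le\frac\sigma S\,r_M'\quad\text{a.e.} \tag{8}$$

*(b) If $\sigma=S$, then $r_M-r$ is nondecreasing on $[0,t_M]$. In particular, $\bar r\le r(t_M)\le r_M(t_M)$.*

*(c) If some path satisfies (7), then so does a plane path with $\sigma=S$, $m=K$ and $z=z_M$ on $[0,t_M]$. Hence $t_M$ is exactly the least value of $\min(\bar t,t_0)$ under (7).*

*(d) If $\bar t=t_M<t_0$, then $\sigma=S$ and $m=K$ a.e. on $[0,t_M]$.*

The proof rests on an identity for the angle $\varphi$.

**Lemma 2.3.** *Fix $S$ and $t$. For $\lambda\in[0,1]$, let $K^\lambda=K^0+\lambda D$, with $K^0$ and $D$ integrable, and use the superscript $\lambda$ for the pair $(S,K^\lambda)$. If $\operatorname{Re}Z^\lambda>0$ on $[0,t]$ for every $\lambda$, then*
$$\varphi^1(t)-\varphi^0(t)=\int_0^1\!\!\int_0^tD(s)\,\operatorname{Re}\frac{Z^\lambda(s)}{Z^\lambda(t)}\,ds\,d\lambda. \tag{9}$$
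*If $\ell(t)<r_0$, the assumption holds and $\operatorname{Re}\big(Z^\lambda(s)/Z^\lambda(t)\big)>1/2$ for $0\le s\le t$.*

*Proof.* Let $\Delta(s)=\int_0^sD=\partial_\lambda h^\lambda(s)$. Differentiating (4) in $\lambda$ and integrating by parts gives
$$\partial_\lambda Z^\lambda(t)=-i\int_0^t(Z^\lambda)'\Delta=-iZ^\lambda(t)\Delta(t)+i\int_0^tZ^\lambda D .$$
Therefore
$$\partial_\lambda\gamma^\lambda(t)=\operatorname{Im}\frac{\partial_\lambda Z^\lambda(t)}{Z^\lambda(t)}=-\Delta(t)+\int_0^tD(s)\operatorname{Re}\frac{Z^\lambda(s)}{Z^\lambda(t)}\,ds.$$
Adding $\partial_\lambda h^\lambda(t)=\Delta(t)$ and integrating in $\lambda$ proves (9).

If $\ell(t)<r_0$, then
$$|Z^\lambda(t)-Z^\lambda(s)|\le\ell(t)-\ell(s)<r_0-\ell(s)\le\operatorname{Re}Z^\lambda(s).$$
So $u=Z^\lambda(t)/Z^\lambda(s)$ satisfies $|u-1|<1$, which is equivalent to $\operatorname{Re}(1/u)>1/2$. ∎

*Proof of Theorem 2.2.* Take $t\le\min(\bar t,t_M)$ with $t<t_0$. Then $\int_0^t\sigma<r_0$, so (5) holds on $[0,t]$.

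We first increase the speed. Let a tilde refer to the pair $(S,m)$, which has the same $h$ as the path. Taking the imaginary part of $e^{-i\gamma(t)}(\tilde Z(t)-Z(t))$ gives
$$|\tilde Z(t)|\sin\big(\tilde\gamma(t)-\gamma(t)\big)=\int_0^t(S-\sigma)(s)\,\sin\big(\varphi(s)+\gamma(t)-\gamma(s)\big)\,ds. \tag{10}$$
By (5), the angle under the integral lies in $[0,\pi)$, so the integral is nonnegative. Since $|\tilde\gamma(t)-\gamma(t)|<\pi$, it follows that $\tilde\varphi(t)\ge\varphi(t)$.

We next increase the turning. Lemma 2.3 with $K^0=m$ and $D=K-m$ gives
$$\varphi(t)\le\tilde\varphi(t)\le\varphi_M(t)-\frac12\int_0^t(K-m). \tag{11}$$

(a) On $[0,t_M)$ we have $|\varphi_M|<\pi/2$. If $\bar t<t_M$, then $\varphi(\bar t)=\pi/2$, which contradicts (11). So $\bar t\ge t_M$, and the first inequality in (8) holds. The second follows from $0\le\varphi\le\varphi_M<\pi/2$, $r'=-\sigma\cos\varphi$ and $r_M'=-S\cos\varphi_M$.

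(b) This follows by integrating (8), since $r$ decreases up to $\bar t$.

(c) If some path satisfies (7), then $0\le\varphi_M<\pi/2$ on $[0,t_M)$. In $\mathbb C\cong\mathbb R^2$, take $p=-Z_M$ and $v=e^{-ih_M}$. Then $p'=Sv$ and $p=-z_Mv$. As $\operatorname{Im}z_M\ge0$, this path has $z=z_M$, and Lemma 2.1 gives $m=K$ a.e. Its initial position and tangent have the same Gram matrix as $p_0,v_0$. A linear isometry into $\mathbb R^q$ therefore carries them to $p_0,v_0$.

(d) At $t=t_M$ we have $\varphi=\pi/2\ge\varphi_M$. So (11) forces $m=K$ a.e., and the integral in (10) vanishes. Since $\eta>0$ near $\bar t$, we have $\gamma(s)<\gamma(t)$ for all $s<t$. The sine in (10) is then positive, whence $\sigma=S$ a.e. ∎

For $S=1$ and a constant $K=c\ne0$, the worst path is a circle:
$$z_M(t)=(z_0+i/c)e^{ict}-i/c,\qquad t_*=\Lambda(c):=\frac1c\operatorname{Arg}(1+c\eta_0+ic\,\xi_0). \tag{12}$$
For $c=0$, $t_*=\Lambda(0):=\xi_0$. The case $c=1/R$ gives exactly (3), now under the one-sided hypothesis $\kappa\le1/R$. If $c<0$ and (7) can be satisfied, then $(\operatorname{Re}z_M)'=-1+|c|\operatorname{Im}z_M\ge-1$, strictly near $t=0$. The guaranteed length $t_M$ then exceeds $\xi_0$.

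For nonnegative bounds, the length limit disappears and the hypothesis can be weakened further.

**Theorem 2.4.** *Let $K\ge0$. Then $t_M=t_*$. Suppose that on $[0,\min(\bar t,t_*)]$*
$$\sigma\le S\quad\text{a.e.},\qquad \int_0^tm\le\int_0^tK\quad\text{for every }t.$$
*Then $\bar t\ge t_*$. If $\sigma=S$, then also $r\le r_M$ on $[0,t_*]$. A plane path attains both bounds.*

*Proof.* Here $h_M$ is nonnegative and nondecreasing. While $h_M(t)\le\pi/2$, formula (6) gives
$$\operatorname{Re}z_M(t)\le(r_0-\ell(t))\cos h_M(t).$$
Hence $h_M<\pi/2$ and $\ell<r_0$ on $[0,t_*)$, and $t_M=t_*$.

Suppose that $\bar t<t_*$, and put $\theta=h_M(\bar t)$. By hypothesis, $h\le h_M$ on $[0,\bar t]$. By (5), $h=\varphi-\gamma>-\pi/2$ there. Since $h(\bar t)+\gamma(\bar t)=\pi/2$, we have $\theta+\gamma(\bar t)\in[\pi/2,\pi)$. Therefore
$$0\ge\operatorname{Re}\big(e^{i\theta}Z(\bar t)\big)=r_0\cos\theta-\int_0^{\bar t}\sigma\cos(\theta-h).$$
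On $[0,\bar t]$ we have $0\le\theta-h_M\le\theta-h<\pi$ and $\theta-h_M<\pi/2$. Thus $\sigma\cos(\theta-h)\le S\cos(\theta-h_M)$. By (6), $\operatorname{Re}z_M(\bar t)\le0$, which contradicts $\bar t<t_*$.

Now let $\sigma=S$ and $t<t_*$. For $s\le t$, (5) gives $0\le h(s)+\gamma(t)\le h_M(s)+\gamma(t)<\pi$. Hence
$$r(t)=r_0\cos\gamma(t)-\int_0^tS\cos\big(h+\gamma(t)\big)\le\operatorname{Re}\big(e^{-i\gamma(t)}Z_M(t)\big)\le r_M(t).$$

Finally, $0\le h_M<\pi/2$ gives $\operatorname{Im}Z_M\ge0$, so $\varphi_M\ge0$ on $[0,t_*)$. The plane path in the proof of Theorem 2.2(c) is therefore admissible and attains the bounds. ∎

In particular, (3) holds as soon as the mean of $\kappa$ over each initial arc is at most $1/R$. The curvature may be unbounded.

We now examine lengths greater than $r_0$.

**Theorem 2.5.** *Let $\sigma=S=1$.*

*(a) Let $K\le0$. Let $t_1\in[r_0,\infty]$ be the first $t$ at which the chord $|Z_M(t)-r_0|$ equals $r_0$, and put $T=\min(t_*,t_1)$. If $\kappa\le K$ a.e. on $[0,\min(\bar t,T)]$, then $\bar t\ge T$ and $r'\le r_M'$ on $[0,T)$.*

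*(b) Let $2R\eta_0\ge r_0^2$. Over all paths with $\kappa\le-1/R$ a.e. on $[0,\bar t]$,*
$$\inf\bar t=\min\Big\{\Lambda(-1/R),\ 2R\arcsin\frac{r_0}{2R}\Big\}. \tag{13}$$

*(c) For every $C>1$, there are a bound $K$ and a path with $\kappa\le K$ on $[0,\bar t]$ and $\bar t<\min(t_*,Cr_0)$.*

*Proof.* (a) Take $t\le\bar t$ with $t<T$, and put $K^\lambda=\kappa+\lambda(K-\kappa)$. Assume for the moment that $\operatorname{Re}Z>0$ on $[0,t)$. By (5), on $[0,t]$,
$$-\pi/2\le h\le h^\lambda\le h_M\le\varphi_0<\pi/2 .$$
As $K^\lambda\le K\le0$, we have $|h_M(a)-h_M(b)|\le|h^\lambda(a)-h^\lambda(b)|\le\pi$ for $a,b\in[0,t]$. For $s\le t$ it follows that
$$|Z^\lambda(s)-r_0|^2=\int_0^s\!\!\int_0^s\cos\big(h^\lambda(a)-h^\lambda(b)\big)\,da\,db\le|Z_M(s)-r_0|^2<r_0^2 .$$
So $\operatorname{Re}Z^\lambda>0$ on $[0,t]$. The case $\lambda=0$ shows that $\operatorname{Re}Z$ has no first zero in this range of $t$, which justifies the assumption.

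Moreover,
$$\operatorname{Im}Z^\lambda(s)=\int_0^s\sin h^\lambda\ge\int_0^s\sin h=\operatorname{Im}Z(s)\ge0.$$
All the $Z^\lambda(s)$ thus have arguments in $[0,\pi/2)$, and the kernel in (9) is positive. Hence $0\le\varphi(t)\le\varphi_M(t)<\pi/2$, which gives both conclusions.

(b) Since $\eta_0<r_0$, the hypothesis implies $r_0<2R$. So $t_1=2R\arcsin(r_0/2R)$, and (a) gives the lower bound.

The hypothesis also reads $|z_0-iR|\le R$. By (12), $\operatorname{Im}z_M\ge0$, so the circle is an admissible path and has $\bar t=\Lambda(-1/R)$. If $2R\eta_0=r_0^2$, then $\Lambda(-1/R)=R\arccos(1-r_0^2/2R^2)=t_1$ and we are done.

Otherwise, choose $\varphi_1$ with $\arcsin(r_0/2R)<\varphi_1<\varphi_0$. Follow the plane path with $\kappa=-A$ until $\varphi=\varphi_1$, and use $\kappa=-1/R$ afterwards. As $A\to\infty$, the length of the first piece tends to zero and its final value of $z$ tends to $r_0e^{i\varphi_1}$. This point satisfies the hypothesis strictly, so the path is admissible for large $A$. Its $\bar t$ tends to the value of $\Lambda(-1/R)$ for the initial point $r_0e^{i\varphi_1}$. That value tends to $t_1$ as $\varphi_1\downarrow\arcsin(r_0/2R)$.

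(c) The initial point $z_1=R(\frac12+i)$ satisfies the hypothesis of (b) strictly. For this point,
$$\Lambda(-1/R)=\frac{\pi R}2>2R\arcsin\frac{\sqrt5}4,$$
so some admissible path is stationary before the circle. The same is true for initial points near $z_1$.

Start from $z_0=r_0$, with $R$ small. Take $K=0$ until $z_M=|z_1|$. Then take for $K$ a large positive constant until $\operatorname{Arg}z_M=\operatorname{Arg}z_1$, so that $z_M$ is near $z_1$. Take $K=-1/R$ afterwards. Let the path coincide with the reference curve on the first two pieces and continue as the path just found. Then $\bar t<t_*$ and $\bar t\le r_0+O(R)<Cr_0$. ∎

### 2.2 Application to the image of a descent curve

Let $F$ and $g$ be of class $\mathcal C^2$, and let $p(\alpha)=F(g(\alpha))$. We keep $\alpha$ as the parameter. Where $p'\neq0$ and $\eta>0$,
$$\sigma=\|p'\|,\qquad m=\langle p'',N\rangle/\sigma.$$
Also $\langle\nabla f(x),y\rangle=-\sigma(0)\xi_0$.

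**Definition 2.6.** Given a positive function $S$ and a real number $c$, the *signed curvature step* $\alpha_M$ is the solution of
$$\int_0^{\alpha_M}S=\min\{r_0,\Lambda(c)\}.$$

**Theorem 2.7.** *Suppose that $\mu S\le\sigma\le S$ and $m\le cS$ a.e. on $[0,\alpha_M]$, with $0<\mu\le1$ and $S$ bounded away from zero. Then $f\circ g$ is strictly decreasing on $[0,\alpha_M]$, and (2) holds at $\alpha_M$ with*
$$\omega=\frac{\mu}{2\sigma(0)\,\alpha_M}\int_0^{\alpha_M}S .$$

*Proof.* Apply Theorem 2.2 with $K=cS$. In the variable $\ell$, the worst path is the circle (12), or a line if $c=0$. So $t_M=\alpha_M$, which gives the monotonicity.

Put $\ell_M=\ell(\alpha_M)$ and $\xi_M=\operatorname{Re}z_M$. On $[0,\ell_M]$ we have $\xi_M\ge0$ and $d^2\xi_M/d\ell^2=-c^2\xi_M\le0$. By concavity,
$$r_0^2-r_M(\alpha_M)^2=2\int_0^{\ell_M}\xi_M\,d\ell\ge\xi_0\ell_M .$$
By (8), $r'\le\mu r_M'$, so $r\le(1-\mu)r_0+\mu r_M$. Convexity of the square gives $r(\alpha_M)^2\le r_0^2-\mu\xi_0\ell_M$, which is the claim. ∎

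The choice $S=\sigma$, $c=1/R$ recovers [1, Theorem 2.4]. A constant $S$ gives the explicit step $\alpha_M=\min\{r_0,\Lambda(c)\}/S$. Its guarantee involves no approximation of arc length.

## 3 The signed curvature algorithm: description and convergence

When bounds are not available, we use the values at $\alpha=0$ as a first guess and test it, as in [1]. We take $g(\alpha)=x+\alpha y$ and fix $0<\tau<1$ and $0<\omega<1/2$.

**Algorithm 3.1.** While $\nabla f(x_k)\ne0$:

1. Choose a descent direction $y_k$. Compute $\sigma=\|J(x_k)y_k\|$ and $w=F''(x_k)(y_k,y_k)$.
2. Compute $r,\xi,\eta,N$ for $p=F(x_k)$ and $v=J(x_k)y_k/\sigma$. Define $\Lambda$ by (12) with these values of $\xi,\eta$.
3. Set $c_0=\langle w,N\rangle/\sigma^2$, or $c_0=0$ if $\eta=0$. For $j\ge1$, set $c_j=\tau^{-j}(|c_0|+1/r)$.
4. Let $\alpha_k$ be the first of the steps $\alpha^j=\min\{r,\Lambda(c_j)\}/\sigma$, $j=0,1,\dots$, that satisfies (2).
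5. Put $x_{k+1}=x_k+\alpha_ky_k$.

The convergence result [1, Proposition 3.3] assumes that the radii used by the algorithm stay away from zero. We replace this assumption on the run by one on $F$, and then use the usual Zoutendijk argument. Let $\theta_k$ be the angle between $y_k$ and $-\nabla f(x_k)$.

**Theorem 3.2.** *Let $F$ be of class $\mathcal C^2$, with $\|F'\|\le M$ and $\|F''\|\le L$ on $\{f\le f(x_0)\}$. Then step 4 terminates, and*
$$f(x_{k+1})\le f(x_k)-C\|\nabla f(x_k)\|^2\cos^2\theta_k,\qquad C=\frac{\omega\tau}{2M^2+L\|F(x_0)\|}.$$
*If $\cos\theta_k\ge B>0$ for all $k$, then at most $f(x_0)/(CB^2\varepsilon^2)$ iterates satisfy $\|\nabla f(x_k)\|>\varepsilon$, for each $\varepsilon>0$.*

*Proof.* Drop the index $k$, and put
$$b=\frac{|\langle\nabla f,y\rangle|}{(2M^2+L\|F(x_0)\|)\,\|y\|^2}.$$
It suffices to show that a step $\alpha\ge\tau b$ is accepted. Inserting this in (2) gives the first claim, and summing gives the second.

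While $\operatorname{Re}z_M>0$, the modulus $|z_M|$ decreases, so $(\operatorname{Re}z_M)'\ge-1-|c|r$. Hence $\Lambda(c)\ge\xi/(1+|c|r)$. Since $r\ge\xi$ and $|c_0|\le c_1$, for $j=0,1$ we get
$$\alpha^j\ge\frac{\xi}{\sigma(1+c_1r)}\ge\frac{\tau\sigma\xi}{2\sigma^2+r\|w\|}\ge\tau b .$$

For $c>0$ we have $\Lambda(c)\le\xi\le r$, and $c\Lambda(c)=\arctan\big(c\xi/(1+c\eta)\big)$ is increasing and bounded. So $\alpha^j\to0$, and $\alpha^j\ge\tau\alpha^{j-1}$ for $j\ge2$.

It remains to show that any rejected step exceeds $b$. Such a step exceeds the first $\alpha^*>0$ that gives equality in (2). The segment from $x$ to $x+\alpha^*y$ lies in the level set, where $\|H\|\le M^2+L\|F(x_0)\|$. Taylor's formula then gives $\alpha^*\ge2(1-\omega)b\ge b$. ∎

The angle condition holds for steepest descent, Gauss-Newton and Levenberg-Marquardt directions under the assumptions of [1, Theorem 3.4].

The sign of the curvature also changes the local behaviour.

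**Theorem 3.3.** *Let $F$ be of class $\mathcal C^3$. Suppose that Algorithm 3.1 generates an infinite sequence converging to a stationary point $\hat x$, where $J(\hat x)$ is injective and $\hat H=H(\hat x)$ is positive definite. Then the first trial $\alpha^0$ is accepted for all large $k$.*

*Suppose further that $y_k$ is the Gauss-Newton direction. Put $G=J^tJ$, and let $\chi\ge1$ be the ratio of the extreme eigenvalues of $G(\hat x)^{-1}\hat H$. Then*
$$\limsup_{k\to\infty}\frac{f(x_{k+1})-f(\hat x)}{f(x_k)-f(\hat x)}\le\Big(\frac{\chi-1}{\chi+1}\Big)^2. \tag{14}$$
*If $\chi=1$, and in particular if $n=1$ or $F(\hat x)=0$, the convergence is quadratic.*

*Proof.* Let $e=\|x-\hat x\|$. All estimates below are uniform in $y$. Injectivity of $J(\hat x)$ makes $\sigma$ comparable to $\|y\|$. So $\xi=O(e)$, while $\|w\|/\sigma^2$ and $c_0$ are bounded.

Since $F=-\xi v+\eta N$,
$$\langle H(x)y,y\rangle=\sigma^2+\langle F,w\rangle=\sigma^2(1+c_0\eta)-\xi\langle v,w\rangle .$$
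Thus $1+c_0\eta=\langle\hat Hy,y\rangle/\sigma^2+O(e)$ stays above a positive constant. By (12),
$$\Lambda(c_0)=\frac{\xi}{1+c_0\eta}\big(1+O(e^2)\big).$$
If $F(\hat x)\ne0$, then $\Lambda(c_0)<r$ for small $e$. If $F(\hat x)=0$, then $1+c_0\eta=1+O(e)$ and $r\ge\xi$, so taking the minimum with $r$ changes the step by a factor $1+O(e)$. In both cases,
$$\alpha^0=-\frac{\langle\nabla f,y\rangle}{\langle\hat Hy,y\rangle}\big(1+O(e)\big). \tag{15}$$
In particular $\alpha^0y=O(e)$, and Taylor's formula gives
$$f(x+\alpha^0y)-f(x)=\big(\tfrac12+O(e)\big)\alpha^0\langle\nabla f,y\rangle. \tag{16}$$
As $\omega<1/2$, the step is accepted for small $e$.

Now take $y=-G^{-1}\nabla f$, and put $A=G^{-1/2}\hat HG^{-1/2}$ and $u=G^{-1/2}\nabla f$. We have $f(x)-f(\hat x)=(\frac12+O(e))\langle A^{-1}u,u\rangle$. With (15) and (16), this gives
$$\frac{f(x)-f(x+\alpha^0y)}{f(x)-f(\hat x)}=\big(1+O(e)\big)\frac{\|u\|^4}{\langle Au,u\rangle\langle A^{-1}u,u\rangle}.$$
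By Kantorovich's inequality, the last fraction is at least $4\chi_A/(1+\chi_A)^2$, where $\chi_A$ is the condition number of $A$. Since $\chi_A\to\chi$, this proves (14).

If $\chi=1$, then $\hat H=\beta G(\hat x)$ for some $\beta>0$. So $y=-\beta(x-\hat x)+O(e^2)$, and (15) gives $\alpha^0=1/\beta+O(e)$. Hence $x+\alpha^0y-\hat x=O(e^2)$. ∎

The bound (14) is the classical one for exact line search [8]. Here it is reached with a single trial step per iteration, whatever the size of the residual.

## 4 Examples

The following three examples are computed in closed form.

### 4.1 A path bending towards the target

Let $F(x)=(\cos x-d,\sin x)$ with $0<d<1$, and start from $0<x\le1-d$. The minimizer is $0$. Moving towards it, we have $\xi=d\sin x$, $\eta=1-d\cos x$ and $\kappa=-1$.

Formula (12) gives $\Lambda(-1)=x\le r$. The signed step therefore reaches the minimizer at once, and Theorem 2.7 guarantees its acceptance. With the best admissible radius $R=1$, the step (3) is only $\arctan\big(d\sin x/(2-d\cos x)\big)$. As $x\to0$, the ratio of the two steps tends to $(2-d)/d$, which is unbounded as $d\to0$.

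Table 1: Limit of the error reduction factor $x_{k+1}/x_k$

| Step | Factor | $d=0.5$ | $d=0.1$ |
|---|---|---|---|
| Unit Gauss-Newton step | $1-d$ | 0.500 | 0.900 |
| Step (3) with $R=1$ | $2(1-d)/(2-d)$ | 0.667 | 0.947 |
| Signed curvature step | $0$ | 0 | 0 |

### 4.2 An oscillating path

Let $\varphi_0>0$, $A>0$ and $b\ge2A/\varphi_0$. On $[0,r_0)$, take the unit speed plane path with $\kappa(t)=-A\sin bt$. It is well defined, because $0\le h\le\varphi_0$ implies $\operatorname{Im}z\ge0$.

Since $\int_0^t\kappa\le0$, Theorem 2.4 with $K=0$ guarantees the full linearized step $\xi_0$, for every $A$. An admissible radius in (3), even one valid only along the step itself, gives a step of at most $\pi/(2A)$. Indeed, a step of length at least $\pi/(2b)$ meets a point where $|\kappa|=A$, which forces $R\le1/A$. A shorter step is less than $\pi/(2A)$ because $b>A$.

### 4.3 A singular minimizer

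For $F(x)=(1+x^2,x^3)$, the radius of projected curvature at $x\ne0$ is $|x|(4+9x^2)^{3/2}/6$. It tends to zero at the minimizer $x=0$. The hypothesis of [1, Proposition 3.3] therefore fails along every infinite sequence converging to the solution.

The level sets are compact, $\cos\theta_k=1$, and $0$ is the only stationary point. By Theorem 3.2, Algorithm 3.1 converges to $0$ from every starting point.

## Conclusion

Under upper bounds on speed and signed turning, the earliest possible stationary point is given by the plane curve (4), up to a length equal to the initial residual. This settles the worst-case problem for all nonnegative turning bounds. With (13), it also settles the problem at unit speed for constant negative bounds satisfying $2R\eta_0\ge r_0^2$. For variable bounds that take negative values, we have not determined the exact worst case at all greater lengths. The associated algorithm converges without a lower bound on the radii of curvature, under the assumptions of Theorem 3.2. Its performance on standard test problems remains to be measured.

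## References

[1] P. Al Khoury and G. Chavent: *Line search global strategies for nonlinear least-squares problems based on curvature and projected curvature*, Inverse Problems, Design and Optimization Symposium, Rio de Janeiro, 2004.

[2] G. Chavent: *Curvature steps and geodesic moves for nonlinear least squares descent algorithms*, Inverse Problems in Science and Engineering 12, 2004.

[3] A. Schur: *Über die Schwarzsche Extremaleigenschaft des Kreises unter den Kurven konstanter Krümmung*, Mathematische Annalen 83, 1921.

[4] J. O'Rourke: *On the development of the intersection of a plane with a polytope*, arXiv:cs/0006035.

[5] M. Ghomi and J. I. Stavroulakis: *A quantitative Schur comparison theorem for curves in CAT(k) spaces*, arXiv:2607.15106.

[6] A. Borisenko and K. Drach: *Closeness to spheres of hypersurfaces with normal curvature bounded below*, arXiv:1212.6485.

[7] K. Drach: *The Blaschke rolling theorem in Riemannian manifolds of bounded curvature*, arXiv:2404.02739.

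[8] A. Ruhe: *Accelerated Gauss-Newton algorithms for nonlinear least squares problems*, BIT 19, 1979.

[9] P. Lindström and P.-Å. Wedin: *A new linesearch algorithm for nonlinear least squares problems*, Mathematical Programming 29, 268–296, 1984.

[10] M. K. Transtrum and J. P. Sethna: *Geodesic acceleration and the small-curvature approximation for nonlinear least squares*, arXiv:1207.4999.
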